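# Smooth statistical functionals of a Hölder density: exact rates in total variation and dual Hölder metrics

Claude

*Autonomous unpublished manuscript*

We study functionals of a probability density on the unit cube of $\mathbb R^d$ which have a linear expansion with uniform remainder of order $s\in(1,2]$, in the metric generated by the Hölder functions of order $\beta\ge0$. This covers total variation ($\beta=0$) and the bounded Lipschitz metric ($\beta=1$). For densities in a Hölder ball of order $\gamma>0$ and bounded away from zero, the minimax error for the least favourable functional has exact order $n^{-\min(\kappa,1/2)}$, where $\kappa=(s(\gamma+\beta)+d(s-1))/(2\gamma+d)$. All such functionals have uniformly asymptotically normal estimators if and only if $\kappa>1/2$. For $\beta<d/2$ and $s$ below an explicit bound, the rate cannot be attained by substituting one density estimator into all functionals.

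*AMS Subj. Class.:* 62G05, 62G20, 60F05

*Keywords:* statistical functional, bounded Lipschitz metric, total variation, U-statistic, minimax rate

## 0. Introduction

Let $\xi_1,\xi_2,\dots$ be independent observations with common law $\mu$, and let $\mu_n$ be the empirical measure of the first $n$ of them. Write $\nu(f)=\int f\,d\nu$. A bounded class $\mathcal F$ of functions defines the distance $\|\nu-\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|(\nu-\mu)(f)|$. Suppose that a functional $T$ satisfies

$$T(\nu)-T(\mu)=(\nu-\mu)(\psi_\mu)+o(\|\nu-\mu\|_{\mathcal F})\tag{0.1}$$

with a bounded function $\psi_\mu$. If $n^{1/2}\|\mu_n-\mu\|_{\mathcal F}$ is stochastically bounded, then $T(\mu_n)$ is asymptotically normal. With this application in mind, Stute [15] gave conditions for such boundedness in the bounded Lipschitz metric on the line. Giné and Zinn [4] characterized the laws on the line for which this class is Donsker, and Dudley [3] developed the method for general Donsker classes.

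The argument fails in total variation for every continuous law. In the bounded Lipschitz metric it already fails for the uniform law in dimension $d\ge2$. We ask how smooth $T$ must then be for some estimator to be asymptotically normal. Thus let the remainder in (0.1) be $O(\|\nu-\mu\|_{\mathcal F}^s)$, uniformly, where $1<s\le2$. Two general sufficient conditions are known.

The first is due to Jourdain and Tse [7]. Under some further regularity, $T(\mu_n)$ is asymptotically normal if the derivative of $T$ is Hölder continuous of order greater than $1/2$ in total variation. This corresponds to $s>3/2$.

The second uses smoothness of the density. If $\mu$ can be estimated with error $r_n$ in $\|\cdot\|_{\mathcal F}$, a first order correction estimates $T$ with error $O(n^{-1/2}+r_n^s)$. In Hilbert space the resulting smoothness threshold is sharp, by the work of Ibragimov, Nemirovskii and Khas'minskii [5] and Nemirovski [12]. For bounds of this kind in Banach spaces, including higher smoothness, see Koltchinskii and Li [8] and Chang and Kuchibhotla [1].

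In this paper $\mathcal F$ is the Hölder ball of order $\beta\ge0$ on the unit cube. The density lies in a Hölder ball of order $\gamma>0$ and is bounded away from zero. For $\beta<d/2$ one has $r_n=n^{-(\gamma+\beta)/(2\gamma+d)}$ (cf. [11]). We show that the correct order of the error is $n^{-1/2}+r_n^sN^{1-s}$, where $N=n^{d/(2\gamma+d)}$ is the usual effective number of parameters. The second term equals $n^{-\kappa}$, with

$$\kappa=\frac{s(\gamma+\beta)+d(s-1)}{2\gamma+d}.\tag{0.2}$$

Every functional of smoothness $s$ has a uniformly asymptotically normal estimator if and only if $\kappa>1/2$, that is,

$$s>s_0:=1+\frac{d/2-\beta}{\gamma+\beta+d}.\tag{0.3}$$

The condition $r_n^s=o(n^{-1/2})$ has the same form, with denominator $\gamma+\beta$. For Lipschitz densities, $s_0=5/4$ in total variation on an interval, and $s_0=7/6$ in the bounded Lipschitz metric in dimension four. In both examples each of the two earlier conditions requires $s>3/2$.

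To construct the estimator we associate with the density $p$ a random function $Z$ with mean essentially $p$. It is a sum of independent localized pieces, and it represents the fine detail of $p$ by a few tall spikes. This keeps $ET(Z)$ close to $T(p)$. The law of $Z$ is a polynomial in $p$ and carries less Fisher information than the sample. We deduce that $ET(Z)$ has an unbiased estimator with variance at most $\operatorname{Var}T(Z)$. No realization of $Z$ is needed.

Several ingredients have precedents. Unbiased estimation of an approximating polynomial is familiar from [10] and [6]. Sparse random replacement is Maurey's device [13], and a martingale expansion of $T$ is used in [7]. Lemma 1.2 is a variance analogue of the tensorization of the "less noisy" order of Körner and Marton [9]. The lower bound uses Wyner's random covering argument [16].

Our rates refer to the least favourable functional, and a particular one may be easier to estimate. The estimator is a finite but very large sum, and we make no claim about computing it.

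## 1. Asymptotic normality

Let $S=[0,1)^d$ and let $\mathcal D$ be the set of probability densities on $S$. Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure on $S$, and $|Q|$ is the volume of $Q$.

For $t>0$ let $j$ be the largest integer less than $t$. Denote by $|f|_t$ the maximum of the sup-norms of the derivatives of order at most $j$ and the $(t-j)$-Hölder constants of those of order $j$. For measurable $f$ put $|f|_0=\sup|f|$. Define

$$\|u\|_{-\beta}=\sup\Big\{\Big|\int fu\Big|:\ |f|_\beta\le1\Big\}\le\|u\|_1 .$$

Fix $\beta\ge0$, $\gamma>0$, $1<s\le2$ and $L\ge2$. The following two classes are used throughout.

(i) $\mathcal P$ consists of all $p\in\mathcal D$ with $|p|_\gamma\le L$ and $p\ge1/L$. The law $\mu$ has a density $p\in\mathcal P$.

(ii) $\mathcal T$ consists of all $T:\mathcal D\to\mathbb R$ such that for each $p\in\mathcal D$ there is a function $\psi_p$ with $|\psi_p|_\beta\le1$ and

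$$\Big|T(q)-T(p)-\int\psi_p\,(q-p)\Big|\le\|q-p\|_{-\beta}^s,\qquad q\in\mathcal D.\tag{1.1}$$

Positive constants $C,c$ depend only on $d,\beta,\gamma,s,L$ and may change from line to line. We call estimators $T_n$ *uniformly asymptotically normal* if, for some bounded function $\sigma^2$ on $\mathcal P$, the Prohorov distance between the law of $n^{1/2}(T_n-T(p))$ and $N(0,\sigma^2(p))$ tends to zero uniformly on $\mathcal P$.

**Theorem 1.1.** *There are constants $C$ and $\theta>0$ such that each $T\in\mathcal T$ has estimators $T_n=T_n(\xi_1,\dots,\xi_n)$ with*

$$\sup_{p\in\mathcal P}\Big(E\big[T_n-T(p)-(\mu_n-\mu)(\psi_p)\big]^2\Big)^{1/2}\le C\big(n^{-\kappa}+n^{-1/2-\theta}\big).\tag{1.2}$$

*If $\kappa>1/2$, they are uniformly asymptotically normal with $\sigma^2(p)=\operatorname{Var}\psi_p(\xi_1)$.*

Some comments are in order. The variance $\sigma^2(p)$ is the usual nonparametric information bound. The constants $1$ in (ii) only normalize $T$. For example, if $\sup_x\int|g(x,y)|^s\,dy<\infty$, then a multiple of

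$$T(p)=\int\Big|\int g(x,y)p(x)\,dx\Big|^s dy$$

satisfies (ii) with $\beta=0$.

The case $\beta=0$ also applies to the bounded Lipschitz metric on the whole line, because total variation dominates this metric and is invariant under changes of variable. Suppose $G$ is a known continuous, strictly increasing distribution function and $G(\xi_1)$ has a density in $\mathcal P$. Then $s>1+1/(2\gamma+2)$ suffices, however heavy the tails of $G$ are.

The proof rests on the following lemma. Let $E_1,\dots,E_m$ be finite sets, with $m\le n/2$. Let $K_i$ be a linear map from functions on $E_i$ to bounded measurable functions on $S$, with $K_i1=1$. For a function $H$ on $E_1\times\dots\times E_m$ define a statistic $U(H)$ by linearity from

$$U(f_1\otimes\dots\otimes f_m)=\frac{(n-m)!}{n!}\sum_\tau\prod_{i=1}^m(K_if_i)(\xi_{\tau(i)}),$$

where $\tau$ runs over the injections of $\{1,\dots,m\}$ into $\{1,\dots,n\}$. The maps $K_i$ need not preserve positivity.

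**Lemma 1.2.** *Let $\eta_1,\dots,\eta_m$ be independent, where $\eta_i$ takes each value of $E_i$ with positive probability. Suppose that $\mu(K_if)=Ef(\eta_i)$ for all $i$ and $f$, and that*

$$\mu\Big(\Big(\sum_iK_if_i\Big)^2\Big)\le\frac n2\sum_iEf_i(\eta_i)^2\quad\text{whenever all }Ef_i(\eta_i)=0.\tag{1.3}$$

*Then, for every $H$,*

$$EU(H)=EH(\eta),\qquad\operatorname{Var}U(H)\le\operatorname{Var}H(\eta).$$

**Proof.** For each $i$, complete the constant $1$ to an orthonormal basis of the functions of $\eta_i$. Denote all the nonconstant basis functions by $e_\alpha$, and put $g_\alpha=K_ie_\alpha$ if $e_\alpha$ belongs to $\eta_i$. We may write $H=EH+\sum_{r=1}^mH_r$, where

$$H_r=\sum_{\alpha_1,\dots,\alpha_r}c_{\alpha_1\dots\alpha_r}e_{\alpha_1}\cdots e_{\alpha_r}.$$

Here the coefficients are symmetric, and vanish unless the indices belong to $r$ different variables. Hence $EH_r^2=r!\sum c_{\alpha_1\dots\alpha_r}^2$.

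Since $K_i1=1$, the statistic $U(H_r)$ is the U-statistic of order $r$ with symmetric kernel

$$G_r=\sum c_{\alpha_1\dots\alpha_r}\,g_{\alpha_1}\otimes\dots\otimes g_{\alpha_r}.$$

This kernel is completely degenerate, because $\mu(g_\alpha)=0$. The $U(H_r)$ are therefore centered and mutually orthogonal.

By (1.3), the map $c\mapsto\sum c_\alpha g_\alpha$ from $\ell^2$ to $L^2(\mu)$ has norm at most $(n/2)^{1/2}$. Its $r$th tensor power has norm at most $(n/2)^{r/2}$. As $r\le n/2$,

$$EU(H_r)^2=\frac{r!\,\mu^{\otimes r}(G_r^2)}{n(n-1)\cdots(n-r+1)}\le r!\sum c_{\alpha_1\dots\alpha_r}^2=EH_r^2 .$$

Summing over $r$ completes the proof. ∎

We also need continuity of the derivative.

**Lemma 1.3.** *Let $T\in\mathcal T$ and $p,q\in\mathcal D$. If $\int v=0$, then*

$$\Big|\int(\psi_q-\psi_p)v\Big|\le12\,\|q-p\|_1^{s-1}\|v\|_1 .$$

*Moreover, $\mathcal P$ and $\{\psi_p-\int\psi_p:p\in\mathcal P\}$ are relatively compact in $L^2$.*

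**Proof.** Let $\delta=\|q-p\|_1>0$. For $u\in\mathcal D$ put $w=p+\frac\delta2(u-p)\in\mathcal D$. Use (1.1) to expand $T(w)$ at $p$, $T(w)$ at $q$, and $T(p)$ at $q$. The remainders are at most $\delta^s$, $4\delta^s$ and $\delta^s$. Eliminating the values of $T$ gives

$$\frac\delta2\Big|\int(\psi_q-\psi_p)(u-p)\Big|\le6\delta^s.$$

Now write $v=\frac12\|v\|_1(u-u')$ with $u,u'\in\mathcal D$. This proves the inequality. It shows that $p\mapsto\psi_p-\int\psi_p$ is uniformly continuous from $L^1$ to $L^\infty$, so the last assertion follows from the Arzelà–Ascoli theorem. ∎

We now construct the estimator. Fix an integer $k\ge\max(\beta,\gamma)$. A *cube of level $l$* is a dyadic subcube of $S$ with side $2^{-l}$. Put $\Pi_0u=\int u$. For $l\ge1$ let $\Pi_l$ be the orthogonal projection onto the functions which are polynomials of degree at most $k$ on each cube of level $l$. Scaling and Taylor's formula give, for $Q$ of level $l$ and $p\in\mathcal P$,

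$$\sup_Q|\Pi_lu|\le\frac C{|Q|}\int_Q|u|,\qquad\|p-\Pi_lp\|_\infty\le C2^{-l\gamma}.\tag{1.4}$$

Let $J$ be the largest integer with $\Lambda:=2^{J(2\gamma+d)}\le c_1n$, where $c_1$ is chosen below. We may assume that $n$ is large, since for bounded $n$ the constant estimator $T(1)$ satisfies (1.2). Put

$$\Delta_l=\Pi_{l+1}-\Pi_l\quad(0\le l<J),\qquad\Delta_J=I-\Pi_J .$$

These are mutually orthogonal projections with sum $I-\Pi_0$.

From now on $Q$ denotes a cube of level $l\le J$. The operator $\Delta_l$ commutes with multiplication by $1_Q$, and $\Delta_l1_Q=0$. A function $v=1_Q\Delta_lu$ has integral zero, and for $l\ge1$ it is orthogonal to all polynomials of degree at most $k$. Subtracting a Taylor polynomial from the test function, we get

$$\|v\|_{-\beta}\le C2^{-l\beta}\|v\|_1 .\tag{1.5}$$

By (1.4) there is a constant $A\ge1$ such that $a_l:=A2^{-l\gamma}$ satisfies $\|\Delta_lp\|_\infty\le a_l/2$ for all $p\in\mathcal P$. Put $M_l=\lceil2^{(J-l)(2\gamma+d)}\rceil$. Then $M_J=1$ and

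$$\frac{\Lambda}{A^2}\le\frac{M_l}{a_l^2|Q|}\le2\Lambda,\qquad m:=\sum_{l\le J}2^{ld}M_l\le C\Lambda.\tag{1.6}$$

Choose $c_1$ so small that $m\le n/2$ and $4L\Lambda\le n/2$.

Take a further level $J'>J$ and call its cubes *cells*. Let $\Gamma$ be the operator which averages over cells, and put

$$B=\Pi_0+\sum_{l\le J}\Delta_l\Gamma\Delta_l .$$

This is a contraction on $L^2$ which fixes constants, and it tends strongly to $I$ as $J'\to\infty$. By Lemma 1.3 we may fix $J'$, depending on $T$ and $n$, so that

$$\|Bp-p\|_2\le1/n,\qquad\|B\psi_p-\psi_p\|_2\le1/n\qquad\text{for all }p\in\mathcal P.\tag{1.7}$$

There are $m$ pairs $i=(Q,t)$ with $1\le t\le M_l$. For such a pair let $E_i$ be the set of cells contained in $Q$. Let the $\eta_i$ be independent, with

$$P(\eta_i=e)=\frac1{|Q|}\int_e\Big(1+\frac{\Delta_lp}{a_l}\Big)\ge\frac{|e|}{2|Q|},\qquad e\in E_i.\tag{1.8}$$

With $\omega_e=1_e/|e|$, define

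$$W_Q=\frac{a_l|Q|}{M_l}\sum_{t=1}^{M_l}\Delta_l\,\omega_{\eta_{(Q,t)}},\qquad Z=1+\sum_QW_Q .$$

By (1.8), $EW_Q=1_Q\Delta_l\Gamma\Delta_lp$. Hence $EZ=Bp$.

Regard a function $f$ on $E_i$ as a step function vanishing outside $Q$, and put

$$K_if=\frac1{|Q|}\int f+\frac{\Delta_lf}{a_l|Q|}.$$

Finally, set $T(z)=T(1)$ for $z\notin\mathcal D$, and define

$$T_n=U\big(T(Z)\big).\tag{1.9}$$

Neither the maps $K_i$ nor the function $\eta\mapsto T(Z)$ depend on $p$, so $T_n$ is a statistic.

**Lemma 1.4.** *For every $p\in\mathcal P$ the assumptions of Lemma 1.2 hold. Furthermore, $U(\int\psi Z)=\mu_n(B\psi)$ for each bounded $\psi$.*

**Proof.** We have $K_i1=1$ because $\Delta_l1_Q=0$. The identity $\mu(K_if)=Ef(\eta_i)$ holds because $\Delta_l$ is self-adjoint.

The left side of (1.3) is a variance, so it is bounded by the second moment obtained on omitting the constant terms of the $K_if_i$. Now use $p\le L$, the orthogonality of the $\Delta_l$, and the Cauchy–Schwarz inequality within each cube. This bounds the left side by

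$$L\sum_i\frac{M_l}{a_l^2|Q|^2}\|f_i\|_2^2 .$$

By (1.8), $\|f_i\|_2^2\le2|Q|\,Ef_i(\eta_i)^2$. By (1.6), the displayed expression is then at most $4L\Lambda\sum_iEf_i(\eta_i)^2$. This proves (1.3).

Next,

$$\int\psi Z=\int\psi+\sum_if_i(\eta_i),\qquad f_i=\frac{a_l|Q|}{M_l}\,1_Q\Gamma\Delta_l\psi .$$

Here $\int f_i=0$, so $K_if_i=M_l^{-1}1_Q\Delta_l\Gamma\Delta_l\psi$. Since $U(f_i(\eta_i))=\mu_n(K_if_i)$, summation gives the last assertion. ∎

It remains to control the nonlinear part

$$R(z)=T(z)-T(p)-\int\psi_p\,(z-p).$$

**Lemma 1.5.** *Put $\delta_n=2^{-J\gamma}\log n$. Uniformly in $T\in\mathcal T$ and $p\in\mathcal P$,*

$$|ER(Z)|\le C\big(n^{-\kappa}+n^{-s/2}\log n\big),\qquad\operatorname{Var}R(Z)\le C\,\delta_n^{2(s-1)}\,\frac{\log n}n .$$

**Proof.** The variables $V_Q=W_Q-EW_Q$ are independent. By (1.4), $\|W_Q\|_1\le Ca_l|Q|$. In particular $\|Z\|_1\le C$, and hence $|R(Z)|\le C$.

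Let $l<J$. The functions $|Q|\Delta_l\omega_e$ are bounded by $C$. After rescaling $Q$ to $S$, they lie in a fixed finite-dimensional space. Hoeffding's inequality for each coordinate, together with (1.6), gives

$$P\big(\|V_Q\|_\infty>x(n|Q|)^{-1/2}\big)\le Ce^{-cx^2},\qquad x>0.\tag{1.10}$$

For $l=J$ we have $W_Q=a_J|Q|(\omega_\eta-\Pi_J\omega_\eta)\ge-Ca_J1_Q$, and $a_J\le C(n|Q|)^{-1/2}$. Thus at every level

$$E\|V_Q\|_1^2\le C|Q|/n.\tag{1.11}$$

Put $V_Q^\circ=0$ if $l<J$ and $\|V_Q\|_\infty>(n|Q|)^{-1/2}\log n$, and put $V_Q^\circ=V_Q$ otherwise. Define

$$Z^\circ=Bp+\sum_QV_Q^\circ=\Pi_JBp+\sum_{Q:\,l<J}V_Q^\circ+\sum_{Q:\,l=J}W_Q .$$

By (1.4) and (1.7), $\|\Pi_JBp-p\|_\infty\le C2^{-J\gamma}+C2^{Jd/2}/n\le C\delta_n$. The sum over $l<J$ is uniformly bounded by $C(2^{Jd}/n)^{1/2}\log n\le C\delta_n$. Consequently, for every outcome,

$$Z^\circ\ge p-C\delta_n,\qquad\int Z^\circ=1,\qquad\|Z^\circ-p\|_1\le C\delta_n .$$

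Since $p\ge1/L$, it follows that $Z^\circ\in\mathcal D$ for large $n$.

There are at most $n$ cubes, so (1.10) gives $P(Z^\circ\ne Z)\le Cn^{-4}$. It is therefore enough to prove both bounds for $Z^\circ$. For the same reason, and by (1.7), $p^\circ=EZ^\circ$ satisfies $\|p^\circ-p\|_1\le C/n$.

Reveal the $V_Q^\circ$ one at a time. The conditional expectations of $Z^\circ$ form a martingale in the convex set $\mathcal D$, with increments $V_Q^\circ-EV_Q^\circ$. Apply (1.1) at each step. The linear terms have mean zero, so (1.5) and (1.11) give

$$|ET(Z^\circ)-T(p^\circ)|\le\sum_QE\|V_Q^\circ-EV_Q^\circ\|_{-\beta}^s\le Cn^{-s/2}\sum_{l=0}^J2^{l(d-s(\beta+d/2))}.$$

If $d>s(\beta+d/2)$, the last term dominates and the bound is $Cn^{-\kappa}$. Otherwise the bound is at most $Cn^{-s/2}\log n$. Since $ER(Z^\circ)=ET(Z^\circ)-T(p^\circ)+R(p^\circ)$ and $|R(p^\circ)|\le C/n$, the first assertion follows.

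If $z,z'$ are possible values of $Z^\circ$, then (1.1) and Lemma 1.3 yield

$$|R(z')-R(z)|\le\Big|\int(\psi_z-\psi_p)(z'-z)\Big|+\|z'-z\|_1^s\le C\delta_n^{s-1}\|z'-z\|_1 .$$

The Efron–Stein inequality and (1.11) now give

$$\operatorname{Var}R(Z^\circ)\le C\delta_n^{2(s-1)}\sum_Q\frac{|Q|}n=C\delta_n^{2(s-1)}\frac{J+1}n .\qquad∎$$

**Proof of Theorem 1.1.** By linearity of $U$ and Lemma 1.4,

$$T_n-T(p)-(\mu_n-\mu)(\psi_p)=\mu_n(B\psi_p-\psi_p)+U(R(Z)).$$

By (1.7), the first term on the right has second moment at most $L/n^2$. By Lemma 1.2, the second has second moment at most $(ER(Z))^2+\operatorname{Var}R(Z)$. As $s>1$ and $\gamma>0$, Lemma 1.5 gives (1.2). The last assertion follows from the central limit theorem for uniformly bounded summands. ∎

For pointwise asymptotic normality, $\gamma$ and $L$ need not be known.

**Corollary 1.6.** *Let $T\in\mathcal T$ and $\gamma_0=\max\{0,\ (d/2-\beta)/(s-1)-\beta-d\}$. There is one sequence $T_n$ such that $n^{1/2}(T_n-T(p))$ converges in distribution to $N(0,\operatorname{Var}\psi_p(\xi_1))$ whenever $\inf p>0$ and $|p|_\gamma<\infty$ for some $\gamma>\gamma_0$.*

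**Proof.** Let $\mathcal P_j$ be the class in (i) with parameters $\gamma_0+1/j$ and $j+1$. Its exponent $\kappa$ exceeds $1/2$. Choose $n_1<n_2<\cdots$ so that, for this class, the left side of (1.2) is at most $j^{-1}n^{-1/2}$ for $n\ge n_j$. Use the corresponding estimator for $n_j\le n<n_{j+1}$. Each $p$ in the statement belongs to $\mathcal P_j$ for all large $j$. ∎

## 2. Lower bounds

A single convex functional shows that $\kappa$ cannot be improved. Note that $s_0<3/2$, so the restriction $s<2$ below is harmless.

**Theorem 2.1.** *Let $1<s<2$. There are a convex $T\in\mathcal T$ and $c>0$ such that every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\Big[\sup_{p\in\mathcal P}P\big(T_n-T(p)\ge cn^{-\kappa}\big)+\sup_{p\in\mathcal P}P\big(T_n-T(p)\le-cn^{-\kappa}\big)\Big]\ge1.\tag{2.1}$$

We first fix some notation. Tensor products of Daubechies' wavelets [2] give an integer $w$ and a function $\varphi\in C^k(\mathbb R^d)$, supported in $[0,w]^d$ and of integral zero, such that the functions $2^{ld/2}\varphi(2^l\,\cdot-j)$, $l\in\mathbb Z$, $j\in\mathbb Z^d$, are orthonormal.

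Consider only levels with $2^l\ge w$, and write $h=2^{-l}$. Let $\varphi_{l,1},\dots,\varphi_{l,N}$ be those functions $\varphi(2^l\,\cdot-wj)$ with $j\in\{0,\dots,\lfloor2^l/w\rfloor-1\}^d$. They vanish outside $S$, their supports do not overlap, and $N=N_l$ is of exact order $h^{-d}$. Hence

$$\Big|\sum_jc_jh^t\varphi_{l,j}\Big|_t\le C\max_j|c_j|,\qquad t\in\{0,\beta,\gamma\}.\tag{2.2}$$

Put $x_l(q)=(h^\beta\int\varphi_{l,j}\,q)_{j\le N}$. By (2.2),

$$\|x_l(q)-x_l(p)\|_{\ell^1}\le C\|q-p\|_{-\beta}.\tag{2.3}$$

For a sufficiently small constant $\delta\le1/6$, all the densities

$$p_\varepsilon=1+\delta h^\gamma\sum_j\varepsilon_j\varphi_{l,j},\qquad\varepsilon\in\{-1,1\}^N,$$

belong to $\mathcal P$ and lie between $1/2$ and $3/2$. With $b_l=\delta h^{\gamma+\beta+d}$ we have $x_l(p_\varepsilon)=b_l\varepsilon$, and $x_{l'}(p_\varepsilon)=0$ for $l'\ne l$.

**Proof of Theorem 2.1.** Put $n_l=\lfloor h^{-(2\gamma+d)}\rfloor$ and $K=\lceil e^{N/8}\rceil$. For every $\varepsilon$,

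$$\int\big(p_\varepsilon^{\otimes n_l}\big)^2=(1+\delta^2Nh^{2\gamma+d})^{n_l}\le e^{\delta^2N}.$$

Draw $v_1,\dots,v_K$ independently and uniformly from $\{-1,1\}^N$, and call this list the *code* of level $l$. Computing a variance in $L^2$ gives

$$E\Big\|\frac1K\sum_rp_{v_r}^{\otimes n_l}-2^{-N}\sum_\varepsilon p_\varepsilon^{\otimes n_l}\Big\|_1\le\big(e^{\delta^2N}/K\big)^{1/2}\le e^{-N/32}.\tag{2.4}$$

At each level fix a code for which the distance is at most $e^{-N/32}$. The same bound then holds for every sample size $n\le n_l$. Define

$$G_l(x)=\log\Big(\frac1K\sum_r\cosh\langle v_r,x\rangle\Big),\qquad T(q)=c_0\sum_lb_l^s\,G_l\big(x_l(q)/b_l\big).$$

The function $G_l$ is the cumulant generating function of a law on $\{-1,1\}^N$. It is thus convex, it vanishes at zero, and its first and second partial derivatives are bounded by $1$. By (2.3) the series for $T$ converges. By (2.2),

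$$\psi_p=c_0\sum_lb_l^{s-1}\sum_j\partial_jG_l\big(x_l(p)/b_l\big)\,2^{-l\beta}\varphi_{l,j}$$

satisfies $|\psi_p|_\beta\le Cc_0$. With $t=\|q-p\|_{-\beta}$, the remainder in (1.1) is at most

$$Cc_0\sum_l\min\big(b_l^{s-1}t,\ b_l^{s-2}t^2\big)\le Cc_0t^s,$$

because the $b_l$ form a geometric sequence and $1<s<2$. So $T\in\mathcal T$ for small $c_0$.

Given $n$, take the least $l$ with $n_l\ge n$. Then $T(p_\varepsilon)=c_0b_l^sG_l(\varepsilon)$. If $\varepsilon$ is in the code, then

$$G_l(\varepsilon)\ge N-\log(2K)\ge3N/4$$

for large $n$. If $\varepsilon$ is uniform on $\{-1,1\}^N$, then $Ee^{G_l(\varepsilon)}=(\cosh1)^N\le e^{0.44N}$. In this case $G_l(\varepsilon)\le N/2$ with probability tending to one.

Put $g=c_0b_l^sN/8$, which is of exact order $n^{-\kappa}$. Under the code prior, $T(p_\varepsilon)\ge6g$. Under the uniform prior, $T(p_\varepsilon)\le4g$ with probability tending to one. By (2.4),

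$$P_{\rm uniform}(T_n\ge5g)+P_{\rm code}(T_n<5g)\ge1-o(1).$$

This implies (2.1). ∎

**Corollary 2.2.** *For $1<s\le2$ and all large $n$,*

$$c\,n^{-\min(\kappa,1/2)}\le\sup_{T\in\mathcal T}\ \inf_{T_n}\ \sup_{p\in\mathcal P}\big(E(T_n-T(p))^2\big)^{1/2}\le C\,n^{-\min(\kappa,1/2)}.$$

*Every $T\in\mathcal T$ has uniformly asymptotically normal estimators if and only if $s>s_0$.*

**Proof.** Theorem 1.1 gives the upper bound and the sufficiency of $s>s_0$.

For $\kappa\le1/2$ the lower bound follows from (2.1). For $\kappa>1/2$ fix one function $f=\varphi_{l,1}$ and let $T(q)=c_0\int fq$. The densities $1$ and $1+cn^{-1/2}f$ belong to $\mathcal P$ for small $c$. Their $n$-fold products are at $L^1$-distance at most $(e^{c^2}-1)^{1/2}<1$, while the values of $T$ differ by a constant times $n^{-1/2}$. This gives the lower bound.

Finally, let $\kappa\le1/2$. Uniform asymptotic normality would make the upper limit of each supremum in (2.1) strictly less than $1/2$, which is impossible. ∎

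Below the threshold the obstruction remains when uniformity is dropped. Results of this type go back to Ritov and Bickel [14].

**Corollary 2.3.** *If $\kappa<1/2$, there is a $T\in\mathcal T$ for which no sequence of estimators satisfies $T_n-T(p)=O_P(n^{-1/2})$ at every $p\in\mathcal P$.*

**Proof.** Carry out the construction with some $\gamma'>\gamma$ whose exponent $\kappa'$ is still less than $1/2$. For small $\delta$, (2.2) shows that

$$p=1+\sum_lu_l,\qquad u_l=\delta2^{-l\gamma'}\sum_j\varepsilon_{l,j}\varphi_{l,j},$$

belongs to $\mathcal P$ for all choices of signs, and that $p-u_l\ge1/2$. Also $T(p)=c_0\sum_lb_l^sG_l(\varepsilon_l)$.

Draw all codes independently. Then, independently for each $l$, let a fair coin decide whether $\varepsilon_l$ is drawn from the code or uniformly. Given the signs at the other levels, $p_0=p-u_l$ is fixed, and

$$\int p^2/p_0\le1+2\delta^2Nh^{2\gamma'+d}.$$

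Repeat the variance computation of (2.4) with weight $1/p_0^{\otimes n_l}$. Since $2\delta^2\le1/16$, the expected distance between the two conditional mixtures is again at most $e^{-N/32}$. These bounds are summable in $l$. We may therefore fix the codes so that the distance, averaged over the other signs, tends to zero.

The testing argument above, applied conditionally, shows that the prior average of $P(|T_{n_l}-T(p)|\ge cn_l^{-\kappa'})$ is at least $1/2-o(1)$. If the error were $O_P(n^{-1/2})$ at every $p$, this average would tend to zero by dominated convergence. ∎

## 3. Substitution estimators

It is natural to ask whether (1.9) could be replaced by $T(\hat p_n)$, with one density estimator $\hat p_n$ serving all functionals. Let $\beta<d/2$, and put

$$u=\max(d/2,\ \gamma+\beta),\qquad s_1=1+\frac{d/2-\beta}{u+\beta+d/2}.$$

Since $u<\gamma+d/2$, we have $s_1>s_0$.

**Theorem 3.1.** *Let $\beta<d/2$ and $1<s<s_1$. There are $c>0$ and $\kappa_1<\min(\kappa,1/2)$ such that, for all large $n$ and every estimator $\hat p_n$ with values in $\mathcal D$,*

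$$\sup_{T\in\mathcal T}\ \sup_{p\in\mathcal P}E|T(\hat p_n)-T(p)|\ge cn^{-\kappa_1}.\tag{3.1}$$

**Proof.** Denote the left side of (3.1) by $r$. Fix $y$ with $1/(2\gamma+d)<y\le1/d$, and choose $l$ with $n^{-y}\le h<2n^{-y}$. Then $nh^d\ge1$ and $\rho:=nh^{2\gamma+d}\to0$.

Write $b=b_l$ and $z=x_l(\hat p_n)$. Let $\varepsilon$ be uniform on $\{-1,1\}^N$, and let the sample come from $p_\varepsilon$. By (2.2) and (2.3), the functionals

$$q\mapsto c_0\langle\varepsilon,x_l(q)\rangle,\qquad q\mapsto c_0\sum_j|x_l(q)_j|^s$$

belong to $\mathcal T$ for small $c_0$. Hence

$$E\sum_j\varepsilon_jz_j\ge Nb-r/c_0,\qquad E\sum_j|z_j|^s\le Nb^s+r/c_0.\tag{3.2}$$

The likelihood factorizes over $j$, so

$$m_j:=E(\varepsilon_j\mid\xi_1,\dots,\xi_n)=\tanh\Big(\sum_{i=1}^n\operatorname{artanh}\big(\delta h^\gamma\varphi_{l,j}(\xi_i)\big)\Big).$$

Put $s'=s/(s-1)\ge2$. Given $\varepsilon$, the summands are independent. Their mean and second moment are $O(h^{2\gamma+d})$, and their absolute moment of order $s'$ is $O(h^{s'\gamma+d})$. Rosenthal's inequality gives

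$$\big(E|m_j|^{s'}\big)^{1/s'}\le C\big(\rho+\rho^{1/2}+(nh^d)^{1/s'}h^\gamma\big)\le C\rho^{1/2}.$$

If $r\le c_0Nb/2$, the first part of (3.2) and Hölder's inequality yield

$$\frac{Nb}2\le E\sum_jm_jz_j\le CN^{1/s'}\rho^{1/2}\Big(E\sum_j|z_j|^s\Big)^{1/s}.$$

As $\rho\to0$, the second part of (3.2) then gives $r\ge cNb^s\rho^{-s/2}$. In either case, with $\lambda=d-s(\beta+d/2)$,

$$r\ge c\min\big(n^{-(\gamma+\beta)y},\ n^{-(s/2-\lambda y)}\big).$$

It remains to choose $y$. The assumption $s<s_1$ says that $\lambda>u(s-1)$, so in particular $\lambda>0$. At $y=1/(2\gamma+d)$ the first exponent is less than $\kappa$ and the second equals $\kappa$. If $\kappa\le1/2$, a slightly larger $y$ makes both less than $\kappa$. If $\kappa>1/2$, take $y$ slightly less than $1/(2u)$, which makes both less than $1/2$. ∎

The two functionals in this proof are defined for all probability measures, so the same bound holds for $\mu_n$ itself. For Lipschitz densities on an interval and total variation, $s_0=5/4$ and $s_1=4/3$. Between these values every $T\in\mathcal T$ can be estimated with the efficient normal limit, although no substitution rule has error $O(n^{-1/2})$ uniformly over $\mathcal T$ and $\mathcal P$.
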